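# Optimality of Bandwise Random Projections for Generalized Gaussian Images in the Sparse Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Informative sensing seeks the $p$ orthonormal projections of a $d$-dimensional signal that have the largest entropy. For images modeled by independent generalized Gaussian coefficients in several bands, Chang, Weiss and Freeman proposed random projections within each band. We compare this design with *all* projections. When the band sizes and $p$ grow proportionally, and the measurements are suitably allocated, its loss per measurement tends to zero with the shape parameter. The bound is uniform in the number of bands, their variances, the sampling rate and the noise level, which may be zero.

The proof rests on an inequality valid in every dimension. For independent, symmetric, unimodal, sparse coefficients, the replica formula bounds the information of every matrix, up to a factor in signal-to-noise ratio that tends to one in the sparse limit.

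Sparsity alone does not justify separating the bands: for noisy Bernoulli–Gaussian coefficients, mixing two bands can gain arbitrarily many nats per measurement. Finally, consider noisy Gaussian scale mixtures whose variances are positively associated, have convergent histograms, and carry $o(d)$ information. For these, bandwise random projections are optimal up to $o(d)$ nats, with no sparsity assumption.

## I. Introduction

Compressed sensing [1], [2] shows that a few random measurements determine a sparse signal. A designer who knows the distribution of the signal faces a further question. Could some other measurements, carefully matched to that distribution, do better?

Chang, Weiss and Freeman [3] posed this question through Linsker's InfoMax principle [4]. They modeled a natural image by independent heavy-tailed coefficients, grouped into bands of different variances, and arrived at *bandwise random* projections. Their derivation leaves two gaps. It excludes projections that mix different bands. Within a band, it justifies random projections only while these are nearly Gaussian, and it uses a pairwise approximation beyond that range.

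The performance of *random* matrices is now well understood. The replica formula for their mutual information was proved in [5], [6] and extended to further ensembles in [7]. Entropic central limit theorems appear in [8], [9]. Guo and Davies [10] optimized the allocation for mean squared error, again among bandwise matrices.

Much less is known about the *best* matrix. Wu and Verdú [11] showed that random matrices attain the optimal phase transition threshold for discrete–continuous mixtures. Payaró and Palomar [12] characterized optimal precoders except for their right singular vectors, which are what informative sensing must choose. The best single projection is known for iid Gaussian scale mixtures [13] and for the cube [14]. When $p$ is proportional to $d$, we know of no published upper bound that matches random projections for the image model of [3].

This paper gives such a bound in the sparse limit.

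- Theorem 1 bounds the information of every matrix, in every dimension, for independent coefficients that are sparse in the sense of Section III-B.
- Theorem 2 deduces that bandwise random projections lose a vanishing amount per measurement. It requires mild regularity, and either a single band or self-decomposable coefficients. Generalized Gaussians with shape parameter $\alpha\to0$ are covered.
- Theorem 3 shows that with two bands and no self-decomposability, the bandwise restriction can be arbitrarily costly.
- Theorem 4 gives the exact asymptotic optimum for a noisy image model with slowly varying, positively dependent variances.

For independent coefficients at a fixed $\alpha$, we bound the loss but do not prove that it is zero.

## II. The Sensing Problem

We work in the sparse basis. The sensor observes $y=Ws+\eta$, where $W$ is $p\times d$, $WW^T=\mathrm{Id}$, and $\eta$ is white Gaussian noise of variance $\sigma^2\ge0$. The letters $z,z'$ denote standard Gaussian variables or vectors, independent of everything else.

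As in [3], we fold the noise into the signal. With $x=s+\sigma z$, the problem is to maximize $h(Wx)$. For $\sigma>0$ this is the same as maximizing $I(s;y)$. Information is measured in nats, and $C$ denotes an absolute constant that may change from line to line.

The answer will involve only scalar channels. For a real random variable $x$ of finite variance, let

$$F(r)=I(x;\sqrt r\,x+z),\qquad m(r)=E\,\mathrm{Var}(x\mid\sqrt r\,x+z),$$

$$\phi(\theta)=\sup_{r\ge0}\Big\{F(r)-\tfrac12\ln(1+r\theta)\Big\},\qquad\theta>0. \tag{1}$$

Thus $\phi(\theta)$ is the most by which $x$ can be more informative than a Gaussian of variance $\theta$. Since $F(r)\le\frac12\ln(1+r\,\mathrm{Var}\,x)$, it is finite, and it vanishes for $\theta\ge\mathrm{Var}\,x$.

We use the following standard facts [15], [16], in which $J$ is the Fisher information:

$$F'=\frac m2,\qquad r\,m(r)=1-J(\sqrt r\,x+z)\in[0,1],\qquad \frac1{m(r)}-r\ \text{ is nondecreasing}. \tag{2}$$

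If $h(x)$ is finite, then as $r\to\infty$,

$$F(r)+\tfrac12\ln(2\pi e/r)=h(x+z/\sqrt r)\ \downarrow\ h(x). \tag{3}$$

## III. Analysis

We first bound the information of an arbitrary matrix by a sum of scalar quantities. We then show that for sparse coefficients these quantities nearly coincide with the ones that random projections achieve.

### A. Independent Coefficients

Let $u$ be a possibly randomized description of $x$. We charge for the description, and then treat the remaining uncertainty as if it were Gaussian:

$$\bar F(r)=\inf_u\Big\{I(x;u)+\tfrac12E\ln\big(1+r\,\mathrm{Var}(x\mid u)\big)\Big\}. \tag{4}$$

*Observation 1:* Let $x_1,\dots,x_d$ be independent with finite variances. For every matrix $A$ with $d$ columns and every $\theta>0$,

$$I(x;Ax+z)\le\tfrac12\ln\det(\mathrm{Id}+\theta AA^T)+\sum_i\sup_{r\ge0}\Big\{\bar F_i(r)-\tfrac12\ln(1+r\theta)\Big\}. \tag{5}$$

*Proof:* Let $a_i$ be the columns of $A$. For $V=\mathrm{diag}(v_1,\dots,v_d)$ with $v_i\ge0$, define

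$$r_i=a_i^T\Big(\mathrm{Id}+\sum_{j<i}v_ja_ja_j^T+\theta\sum_{j>i}a_ja_j^T\Big)^{-1}a_i\ \in[0,\|a_i\|^2]. \tag{6}$$

Replace the weights $\theta$ by $v_1,\dots,v_d$, one at a time. The rank-one determinant formula gives

$$\det(\mathrm{Id}+AVA^T)=\det(\mathrm{Id}+\theta AA^T)\prod_i\frac{1+r_iv_i}{1+r_i\theta}. \tag{7}$$

Note that $r_i$ depends only on $v_1,\dots,v_{i-1}$.

Fix $\tau>0$ and describe the coefficients in order. Having produced $u_1,\dots,u_{i-1}$, compute $r_i$. Describe $x_i$ through a channel whose cost in (4) is at most $\bar F_i(r_i)+\tau$, and put $v_i=\mathrm{Var}(x_i\mid u_1,\dots,u_i)$. The cost of any channel is Lipschitz in $r$ with constant $\frac12\mathrm{Var}\,x_i$, so finitely many channels suffice and the choice is measurable.

The coefficient $x_i$ is independent of $u_{<i}$. Given all the descriptions, the likelihood factors over the coefficients, so they remain independent, with variances $v_i$. The Gaussian maximum entropy bound now gives

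$$I(x;Ax+z)\le I(x;u)+I(x;Ax+z\mid u)\le\sum_iI(x_i;u_i\mid u_{<i})+\tfrac12E\ln\det(\mathrm{Id}+AVA^T).$$

Insert (7). The terms belonging to coefficient $i$ total at most $E[\bar F_i(r_i)-\frac12\ln(1+r_i\theta)]+\tau$. Let $\tau\to0$. ∎

The quantities (6) are signal-to-interference ratios, familiar from multiuser detection [17]. Here the matrix influences each description only through this one number.

### B. Sparse Coefficients

Call a symmetric random variable of finite variance *$\epsilon$-sparse* if its law consists of a possible atom at zero and a density $q$ such that

$$q\text{ is nonincreasing on }(0,\infty),\qquad t\,q(t)\le\epsilon\quad\text{for all }t>0. \tag{8}$$

The definition is invariant under scaling. It says that no single order of magnitude holds much of the nonzero mass.

*Example 1:* The generalized Gaussian $GG(\alpha)$ has, up to scale, density $\alpha e^{-|t|^\alpha}/(2\Gamma(1/\alpha))$. By Stirling's lower bound,

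$$\sup_t t\,q(t)=\frac{\alpha(\alpha e)^{-1/\alpha}}{2\Gamma(1/\alpha)}\le\sqrt{\frac\alpha{8\pi}}.$$

*Example 2:* A Bernoulli–Gaussian variable, equal to a centered Gaussian with probability $\rho$ and to zero otherwise, is $\rho$-sparse.

*Observation 2:* There is an absolute constant $\epsilon_0>0$ with the following property. For $\epsilon\le\epsilon_0$, every $\epsilon$-sparse variable satisfies

$$\bar F(r)\le F(\kappa r)\quad\text{for all }r\ge0, \tag{9}$$

where $\kappa=\kappa(\epsilon)\ge1$ and

$$\ln\kappa(\epsilon)\le C\sqrt{\frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}}. \tag{10}$$

*Proof:* Call the variable $s$. By scale invariance it suffices to prove $\bar F(1/\kappa)\le F(1)$. We classify $s$ by magnitude, as in the rate–distortion bounds of Weidmann and Vetterli [18]. The threshold is placed where a coefficient becomes detectable in unit noise.

Take $q$ left-continuous on $(0,\infty)$ and set

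$$M=\sqrt{\tfrac12\ln(1/\epsilon)},\qquad T=\inf\{t\ge1:q(t)\ge e^{-t^2/2}\},$$

$$b=\mathbf 1\{|s|>T\},\qquad\rho=\Pr(b=1),\qquad v=E[s^2;\,b=0].$$

We allow $T=\infty$. For small $\epsilon$, (8) gives $T\ge2M$, and $q(t)\le e^{-t^2/2}$ on $[1,T]$. Consequently

$$v\le\epsilon M^2+2\int_M^\infty t^2e^{-t^2/2}\,dt\le\frac1M. \tag{11}$$

If $T$ is finite, monotonicity and left-continuity give

$$q(T)=e^{-T^2/2},\qquad v\ge\tfrac23T^3q(T). \tag{12}$$

Let $s_j$ have the law of $s$ given $b=j$. Terms multiplied by $\rho$ are omitted if $\rho=0$.

Use the description $u=(b,\ b\,(s+Tz'))$. Given $b=1$, the mean conditional variance is at most $T^2$. Jensen's inequality therefore yields

$$\bar F(1/\kappa)\le H(b)+\rho\,[h(s_1+Tz)-h(z)]+\frac\rho2\ln\Big(\frac1\kappa+\frac1{T^2}\Big)+\frac v{2\kappa}.$$

On the other hand, let $D_0$ be the relative entropy of $s_0+z$ with respect to $z$. The chain rule gives

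$$F(1)=H(b)-H(b\mid s+z)+\rho\,[h(s_1+z)-h(z)]+\frac v2-(1-\rho)D_0.$$

Subtract, and use $\ln w\le w-1$:

$$\bar F(1/\kappa)-F(1)\le\mathcal E_1+\mathcal E_2+\mathcal E_3+\frac\rho{2T^2}-\frac{v+\rho}2\Big(1-\frac1\kappa\Big), \tag{13}$$

where

$$\mathcal E_1=H(b\mid s+z),\qquad\mathcal E_2=\rho\,[h(s_1+Tz)-h(s_1+z)],\qquad\mathcal E_3=(1-\rho)D_0.$$

Appendix A proves that each $\mathcal E_j$ is at most $C(v+\rho)\sqrt{\ln M}/M$. Hence the right side of (13) is nonpositive when $1-1/\kappa$ is a sufficiently large absolute multiple of $\sqrt{\ln M}/M$. ∎

### C. Noisy Measurement

Adding noise destroys sparsity, but it preserves (9).

*Observation 3:* If $s$ satisfies (9), then $x=s+\sigma z$ satisfies it with the same $\kappa$.

*Proof:* Put $r'=r/(1+r\sigma^2)$ and $r''=\kappa r/(1+\kappa r\sigma^2)\le\kappa r'$. A description of $s$ is also a description of $x$, with no greater information and with conditional variance larger by $\sigma^2$. Thus

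$$\bar F_x(r)\le\tfrac12\ln(1+r\sigma^2)+\bar F_s(r')\le\tfrac12\ln(1+r\sigma^2)+F_s(\kappa r').$$

By (2), $F_s(\kappa r')\le F_s(r'')+\frac12\ln(\kappa r'/r'')$. The bound becomes $\frac12\ln(1+\kappa r\sigma^2)+F_s(r'')$, which equals $F_x(\kappa r)$. ∎

**Theorem 1:** Let $x=s+\sigma z'$, where $\sigma\ge0$ and the $s_i$ are independent and $\epsilon$-sparse, with $\epsilon\le\epsilon_0$. They need not have the same law. Let $\kappa=\kappa(\epsilon)$. For every matrix $A$ and every $\theta>0$,

$$I(x;Ax+z)\le\tfrac12\ln\det(\mathrm{Id}+\kappa\theta AA^T)+\sum_i\phi_i(\theta). \tag{14}$$

In particular, every $p\times d$ matrix $W$ with orthonormal rows satisfies

$$h(Wx)\le\inf_{\theta>0}\Big\{\frac p2\ln(2\pi e\theta)+\sum_i\phi_i(\theta)\Big\}+\frac p2\ln\kappa. \tag{15}$$

*Proof:* Apply (5) with $\kappa\theta$ in place of $\theta$. By Observations 2 and 3, the $i$th supremum is at most $\phi_i(\theta)$, which proves (14). Taking $A=W/\sqrt\tau$ gives

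$$h(Wx)\le h(Wx+\sqrt\tau z)\le\frac p2\ln\big(2\pi e(\tau+\kappa\theta)\big)+\sum_i\phi_i(\theta).$$

Let $\tau\to0$. ∎

### D. White Signals

For iid coefficients, the infimum in (15) is attained by random projections. This follows from the known replica formula, and we include the conversion because the noiseless case is needed. Define

$$f(\delta)=\inf_{\theta>0}\Big\{\frac\delta2\ln(2\pi e\theta)+\phi(\theta)\Big\},\qquad G_\delta(r)=F(r)+\frac\delta2\ln\frac{2\pi e\delta}r+\frac{1-\delta}2\ln(1-\delta).$$

*Observation 4:* Let $x\in\mathbb R^n$ have iid entries from a fixed law with finite entropy and finite third absolute moment. Let $W$ be uniform among $p\times n$ matrices with orthonormal rows, where $p/n\to\delta\in[0,1]$. Then $\liminf\frac1nE_Wh(Wx)\ge f(\delta)$. More precisely, for $0<\delta<1$,

$$\liminf\frac1nE_Wh(Wx)\ge\min_{r>0}G_\delta(r)\ge f(\delta). \tag{16}$$

*Proof:* The first inequality in (16) is derived from [6] in Appendix B. By (3), $G_\delta$ tends to infinity at both ends of $(0,\infty)$. At a minimizer, $r\,m(r)=\delta$.

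Set $\theta=\delta/((1-\delta)r)$, so that $1/m(r)-r=1/\theta$. By the monotonicity in (2), this $r$ attains the supremum in (1). Substitution gives $G_\delta(r)=\frac\delta2\ln(2\pi e\theta)+\phi(\theta)\ge f(\delta)$.

For the endpoints we use the Zamir–Feder inequality $h(Wx)\ge p\,h(x_1)$, valid for iid entries and orthonormal rows [19]. It remains to note that $f(0)=0$ and to check that $f(1)\le h(x_1)$. For any $r_0>0$, splitting (1) at $r_0$ gives

$$\tfrac12\ln(2\pi e\theta)+\phi(\theta)\le\max\Big\{F(r_0)+\tfrac12\ln(2\pi e\theta),\ F(r_0)+\tfrac12\ln(2\pi e/r_0)\Big\}.$$

Let $\theta\to0$ and then $r_0\to\infty$, using (3). ∎

## IV. Multi-Resolution Signal Models

We turn to the image model of [3]. The coefficients are independent and are divided into bands $B_0,\dots,B_L$. In band $\ell$ they are distributed as $\sqrt{\lambda_\ell}\,\xi$, with $\lambda_\ell>0$. These laws and $\sigma$ are held fixed while

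$$d\to\infty,\qquad|B_\ell|/d\to b_\ell>0,\qquad p/d\to\delta\in(0,1). \tag{17}$$

A projection is *bandwise* if it is block diagonal, with one block of size $p_\ell\times|B_\ell|$ for each band. It is *bandwise random* if each block is uniformly distributed. Put

$$H^*=\inf_{\theta>0}\Big\{\frac\delta2\ln(2\pi e\theta)+\sum_\ell b_\ell\phi_\ell(\theta)\Big\}. \tag{18}$$

### A. Derivation of the Allocation

*Observation 5:* Suppose that each band has finite entropy and that each $F_\ell(e^t)$ is convex in $t$. Then there are $\delta_\ell\in[0,1]$ with

$$\sum_\ell b_\ell\delta_\ell=\delta,\qquad\sum_\ell b_\ell f_\ell(\delta_\ell)=H^*.$$

*Proof:* Write

$$\phi_\ell(e^t)=\sup_{w\ge0}\big\{F_\ell(we^{-t})-\tfrac12\ln(1+w)\big\}.$$

This function is convex in $t$, with slopes in $[-\frac12,0]$. It is nonnegative, and by (3) it is at least a constant minus $t/2$. Since $0<\delta<1$, the infimum in (18) is attained at some $\theta^*=e^{t^*}$.

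At $t^*$ there are subgradients $-\delta_\ell/2$ with $\sum b_\ell\delta_\ell=\delta$. By convexity, $\theta^*$ also attains the infimum defining each $f_\ell(\delta_\ell)$. Summing gives the claim. ∎

The allocation has a water-filling form. A band whose variance, including noise, is below $\theta^*$ receives no sensors. If the equation $1/m_\ell(r)-r=1/\theta^*$ has a unique positive solution $r$, band $\ell$ is sampled at rate $r\,m_\ell(r)$. This rule takes the place of the linear capacity diagrams in [3].

### B. Optimality Among All Projections

A variable $\xi$ is *self-decomposable* if, for each $c\in(0,1)$, it has the law of $c\xi$ plus an independent variable.

**Theorem 2:** Let $\xi$ be $\epsilon$-sparse, with $\epsilon\le\epsilon_0$ and finite third absolute moment. If $\sigma=0$, assume also that $h(\xi)$ is finite. Suppose that there is only one band, or that $\xi$ is self-decomposable. Then, under (17), there are bandwise random projections $W_{\rm b}$ such that

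$$H^*\le\liminf\frac1dE\,h(W_{\rm b}x)\le\limsup\frac1d\sup_{WW^T=\mathrm{Id}}h(Wx)\le H^*+\frac\delta2\ln\kappa(\epsilon).$$

*Proof:* The last inequality is (15). With one band, the first is Observation 4.

If $\xi$ is self-decomposable, so is each noisy coefficient $x_i$. Increasing $r$ then adds an independent variable to $\sqrt r\,x_i+z$, which cannot increase its Fisher information. By (2), $r\,m_\ell(r)$ is nondecreasing, so $F_\ell(e^t)$ is convex.

Take the rates from Observation 5, and integers $p_\ell\le|B_\ell|$ summing to $p$ with $p_\ell/|B_\ell|\to\delta_\ell$. The entropies of the bands add, and Observation 4 applies to each. ∎

**Corollary:** For $GG(\alpha)$ coefficients with $\alpha$ below an absolute constant, and under (17), suitably allocated bandwise random projections are asymptotically within

$$C\sqrt{\frac{\ln\ln(1/\alpha)}{\ln(1/\alpha)}}$$

nats per measurement of the best projections. The bound does not depend on $L$, the $b_\ell$, the $\lambda_\ell$, $\delta$ or $\sigma\ge0$.

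*Proof:* Use Example 1 and the known fact that $GG(\alpha)$ is self-decomposable for $\alpha\le1$, recalled in Appendix C. ∎

### C. An Example Where Bands Should Be Mixed

When a sparse band has more sensors than are needed to locate its active coefficients, the extra sensors mostly record noise. Superimposing a weaker band on the same sensors can avoid this waste.

**Theorem 3:** For every $K$ and every $\epsilon>0$, there is a two-band model with $\epsilon$-sparse Bernoulli–Gaussian coefficients, a positive noise level and a sampling rate, with the following property. For all large band sizes, some projection has entropy at least $Kp$ above that of every bandwise projection.

*Proof:* Both bands have size $n$. Let $\xi$ be Gaussian of variance $1/\rho$ with probability $\rho$, and zero otherwise. Fix a large $\beta$ and set

$$\lambda_0=1,\qquad\lambda_1=e^{-\beta},\qquad\sigma^2=e^{-2\beta},\qquad R=\rho\ln(1/\rho),\qquad\gamma=2R/\beta,\qquad p=\lfloor\gamma n\rfloor.$$

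We take $\rho$ small depending on $\beta$, and then $n$ large.

*1) Bandwise projections:* Let $y_0,y_1$ be the outputs of the two bands. Their variances give

$$h(y_0)\le Cp_0,\qquad h(y_1)\le Cp_1-\beta p_1/2.$$

For a second bound on $h(y_0)$, condition on the support. Hadamard's inequality and the concavity of the logarithm give

$$h(y_0)\le\frac{p_0}2\ln(2\pi e\sigma^2)+nH_2(\rho)+\frac{n\rho}2\ln\Big(1+\frac\gamma{\rho\sigma^2}\Big),$$

where $H_2$ is the binary entropy. As $\rho\to0$, the last two terms total $(1+o(1))nR$. Hence $h(y_0)\le Cp-\beta p_0+\beta p/2$.

Use the first bound on $h(y_0)$ if $p_1\ge p/2$, and the second otherwise. In both cases,

$$h(y_0)+h(y_1)\le(C-\beta/4)\,p. \tag{19}$$

*2) Mixed projections:* Take $W=[\,W'\ \ W'\,]/\sqrt2$ with $W'$ uniform. This is a random projection of $n$ iid variables distributed as $w+\sigma z$, where $w=(\xi+e^{-\beta/2}\xi')/\sqrt2$ and $\xi'$ is an independent copy of $\xi$. Their information function is

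$$F(r)=\tfrac12\ln(1+r\sigma^2)+F_w(r'),\qquad r'=\frac r{1+r\sigma^2}.$$

Write $r=\gamma\beta^3t$. We claim that

$$F_w(r')\ge jR\,(1-3/\beta)\quad\text{whenever }t\ge e^{(j-1)\beta},\qquad j=1,2. \tag{20}$$

By monotonicity it suffices to consider $t=e^{(j-1)\beta}$, where $r'/r\to1$ as $\rho\to0$. Let $S_1=\{\xi\ne0\}$ and $S_2=\{\xi\ne0\text{ or }\xi'\ne0\}$, so that $\Pr(S_j)\sim j\rho$. Consider the event

$$D=\Big\{|\sqrt{r'}\,w+z|>2\sqrt{\ln(1/\rho)}\Big\}.$$

Its probability is at most $2\rho+\rho^2\le3\rho$. Given $S_j$, the observation is a mixture of centered Gaussians of variance at least $(1-o(1))\beta^2\ln(1/\rho)$. Hence $\Pr(D\mid S_j)\ge1-2/\beta$. By data processing,

$$F_w(r')\ge I(\mathbf 1_{S_j};\mathbf 1_D)\ge\Pr(S_j)\Big[\Big(1-\frac2\beta\Big)\ln\frac1{3\rho}-\ln2\Big],$$

which proves (20) for small $\rho$.

Concavity also gives $\ln(1+r\sigma^2)\ge\ln(1+\gamma te^{-2\beta})\ge\gamma(\ln t-2\beta)$. Treating $t\le1$, $1\le t\le e^\beta$ and $t\ge e^\beta$ separately, we obtain

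$$F(r)\ge\frac\gamma2(\ln t-6)\quad\text{for all }t>0.$$

By (16), for large $n$ some $W'$ achieves entropy at least $-(\frac32\ln\beta+C)\,p$. Compare this with (19) and take $\beta$ large. ∎

## V. Images with Dependent Coefficients

In natural images, large coefficients cluster across positions and scales. A standard model is a Gaussian field multiplied by locally shared random amplitudes [20]. With the noise included, it reads

$$x_i=\sqrt{v_i}\,z_i,\qquad v_i\ge\sigma^2>0,$$

where neither the sensor nor the decoder knows $v$. We make three assumptions.

1. The vector $v$ is *associated*: any two bounded, coordinatewise nondecreasing functions of it have nonnegative covariance [21].
2. In band $\ell$, every $v_i$ has a fixed law $\mu_\ell$ of finite mean. The histogram of the $v_i$ in that band converges weakly to $\mu_\ell$ in probability.
3. $I(v;x)=o(d)$.

*Example 3:* Partition the coefficients into neighborhoods of size $N$, which may span several bands, with $N\to\infty$ and $N=o(d)$. Give each neighborhood an independent copy of a nonnegative multiplier $\zeta$ of finite mean, and set $v_i=\lambda_\ell\zeta+\sigma^2$ in band $\ell$.

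Increasing functions of independent variables are associated, and the second assumption follows from Chebyshev's inequality. For the third, reveal each multiplier to precision $\tau$. This gives

$$\frac{I(v;x)}d\le\frac{H(\lfloor\zeta/\tau\rfloor)}N+\frac12\ln\Big(1+\frac{\tau\max_\ell\lambda_\ell}{\sigma^2}\Big).$$

Let $N\to\infty$ and then $\tau\to0$. Every $GG(\alpha)$ with $\alpha\le2$ is a Gaussian scale mixture, so it occurs as the noiseless marginal of such a model.

**Theorem 4:** Under these three assumptions and (17), define $H^*$ by (1) and (18), using

$$F_\ell(r)=\tfrac12\int\ln(1+rv)\,d\mu_\ell(v).$$

Then $\frac1d\sup_Wh(Wx)\to H^*$, and suitably allocated bandwise random projections attain this limit in expectation.

*Proof:* For the upper bound, $h(Wx)\le I(v;x)+\frac12E\ln\det(2\pi eWVW^T)$. The quantity $r_i$ in (6) is a nonincreasing function of $v$, so association gives

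$$\Pr(r_i>a,\ v_i>c)\le\Pr(r_i>a)\Pr(v_i>c).$$

Since $\ln(1+rv)=\int_0^r\int_0^v(1+ac)^{-2}\,dc\,da$, replacing $r_i$ by an independent copy can only increase $E\ln(1+r_iv_i)$. Therefore

$$\frac12E\ln\frac{1+r_iv_i}{1+r_i\theta}\le\phi_\ell(\theta)\quad\text{for }i\in B_\ell.$$

Use (7) with $A=W/\sqrt\tau$ and let $\tau\to0$. This gives $\sup_Wh(Wx)\le dH^*+o(d)$.

For the lower bound, $h(Wx)\ge h(Wx\mid v)$, and the right side adds over bands when $W$ is bandwise. Appendix D shows that a random block at rate $\delta_\ell$ contributes at least $|B_\ell|f_\ell(\delta_\ell)-o(d)$. Each $F_\ell(e^t)$ is convex, has slopes in $[0,\frac12]$, and is at least $t/2+\ln\sigma$. The proof of Observation 5 therefore applies and gives the total $dH^*-o(d)$. ∎

## VI. Conclusion

Can a designer who knows the statistics of images improve on bandwise random projections? For independent generalized Gaussian coefficients in high dimension, the possible gain per measurement vanishes in the sparse limit. For the dependent model of Section V, it is asymptotically zero at every degree of sparsity. For Bernoulli–Gaussian coefficients it can be arbitrarily large, so the answer depends on the shape of the distribution as well as its sparsity.

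The rate (10) is slow, and we have not evaluated its constant. It gives no numerical guarantee at the values $\alpha\approx0.3$–$0.5$ measured in [3]. Theorems 1 and 2 hold, however, with any $\kappa\ge1$ satisfying (9), so obtaining such a guarantee is a one-dimensional problem. We leave open whether the loss is exactly zero at fixed $\alpha$.

## Appendix

### A. The Error Terms in (13)

If $\rho=0$, then $\mathcal E_1=\mathcal E_2=0$. In the first two steps we may therefore assume $T<\infty$.

*1) Large coefficients are detectable.* Let $a=3\sqrt{\ln T}$, and estimate $b$ by $\mathbf 1\{|s+z|>T+a\}$. Since $q\le q(T)$ beyond $T$, a miss has probability at most

$$2q(T)\int_0^\infty\Pr(z\le a-t)\,dt\le2q(T)(a+1).$$

A false alarm with $|s|\le a$ requires $|z|>T$, and so has probability at most $e^{-T^2/2}=q(T)$. A false alarm with $a<|s|\le T$ requires $|z|>a$, and so has probability at most $vT^{-9/2}$.

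By (12), the total error probability is at most $P=Cav/T^3$, where $q(T)\le P\le1$. Fano's inequality gives

$$\mathcal E_1\le P\ln(e/P)\le P\,(1+T^2/2)\le Cv\,\frac{\sqrt{\ln T}}T\le Cv\,\frac{\sqrt{\ln M}}M.$$

*2) Their density is nearly unaffected by blurring.* If $U$ is uniform on an interval of length $l$, then

$$J(U+\sqrt t\,z)\le\frac C{l\sqrt t}. \tag{21}$$

To see this, scale to $t=1$. If $l\le1$, use $J\le1$. Otherwise the density is $(\Phi(y)-\Phi(y-l))/l$, where $\Phi$ is the normal distribution function. For $y\le l/2$ this density is at least $\Phi(y)/(Cl)$, and its derivative lies in $[0,\Phi'(y)/l]$. Symmetry and the finiteness of $\int(\Phi')^2/\Phi$ prove (21).

Slice $q\,\mathbf 1\{|t|>T\}$ horizontally. Each level below $q(T)$ contributes at most two intervals, each weighted by its length. Convexity of Fisher information and (21) give $\rho\,J(s_1+\sqrt t\,z)\le Cq(T)/\sqrt t$. By de Bruijn's identity and (12),

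$$\mathcal E_2\le C\int_1^{T^2}\frac{q(T)}{\sqrt t}\,dt\le\frac{Cv}{T^2}.$$

*3) Small coefficients look like noise.* If $\rho\ge\frac12$, then $\mathcal E_3\le v/2\le\rho/M$ by (11). Assume $\rho<\frac12$. The density of $s_0+z$ relative to $z$ is $1+w_1+w_2$, where

$$w_1(y)=\frac{E[e^{sy-s^2/2};\,|s|\le M]}{1-\rho}-1,\qquad w_2(y)=\frac{E[e^{sy-s^2/2};\,M<|s|\le T]}{1-\rho}.$$

Let $\Psi(w)=(1+w)\ln(1+w)-w$ and $\Theta(w)=w\ln(1+w)$. Then $\Psi(w)\le w^2$ for $w\ge-1$, and $\Psi\le\Theta$ on $[0,\infty)$. Separating the cases $w_2\le|w_1|$ and $w_2>|w_1|$, we obtain

$$D_0=E\,\Psi(w_1(z)+w_2(z))\le4E\,w_1(z)^2+4E\,\Theta(w_2(z)).$$

The mean of $w_1(z)$ is at most $2v/M^2$ in absolute value. For its variance, let $s'$ be an independent copy of $s$, and note that $E[s^2;|s|\le M]\le\min(v,\epsilon M^2)$. By symmetry,

$$\mathrm{Var}\,w_1(z)\le4E[\cosh(ss')-1;\ |s|,|s'|\le M]\le2e^{M^2}\epsilon M^2v=2M^2e^{-M^2}v.$$

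Thus $E\,w_1(z)^2\le Cv/M$.

For $w_2$, write the defining integral as an average with respect to the probability density $1/(2t^2)$ on $|t|\ge1$. Apply Jensen's inequality to the convex function $\Theta$, and then shift the Gaussian variable by $t$:

$$E\,\Theta(w_2(z))\le2\int_{M<|t|\le T}q(t)\,E\ln\big(1+4t^2q(t)e^{t^2/2+tz}\big)\,dt.$$

Here $q(t)e^{t^2/2}\le1$, so the inner expectation is at most $C|t|\le Ct^2/M$. Hence $\mathcal E_3\le Cv/M$.

### B. Derivation of the First Inequality in (16)

Let $A$ be $p\times n$ with iid $N(0,1/n)$ entries. For an iid nondegenerate prior with finite third absolute moment, and for $\Delta>0$, the replica formula proved in [6] states that

$$\lim\frac1nI(x;Ax+\sqrt\Delta\,z\mid A)=\inf_{0\le a\le Ex_1^2}\ \sup_{r\ge0}\Big\{F(r)-\frac{ra}2+\frac\delta2\ln\Big(1+\frac a\Delta\Big)\Big\}.$$

Choose $r=\delta/(\Delta+a)$ and add the noise entropy. Since $ra\le\delta$,

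$$\lim\frac1nE_A\,h(Ax+\sqrt\Delta\,z)\ge\inf_{r>0}\Big\{F(r)+\frac\delta2\ln\frac{2\pi\delta}r\Big\}. \tag{22}$$

To remove the noise, fix $A$ and put $\omega=\sqrt\Delta\,A^T(AA^T)^{-1}z$. The function $g(t)=h(x_1+\sqrt t\,z)-h(x_1)$ is concave and tends to zero with $t$. By data processing and subadditivity of entropy,

$$h(Ax+\sqrt\Delta\,z)-h(Ax)=I(\omega;A(x+\omega))\le h(x+\omega)-h(x)\le n\,g\Big(\frac\Delta n\,\mathrm{tr}(AA^T)^{-1}\Big).$$

The inverse Wishart mean is $E\,\mathrm{tr}(AA^T)^{-1}=np/(n-p-1)$. By Jensen's inequality, letting $\Delta\to0$ shows that the right side of (22) also bounds $\liminf\frac1nE_Ah(Ax)$ from below.

Finally, $W=(AA^T)^{-1/2}A$ is uniform, and $h(Wx)=h(Ax)-\frac12\ln\det AA^T$. Moreover,

$$E\ln\det AA^T\le\ln E\det AA^T=\ln\frac{n!}{(n-p)!\,n^p}=-n\big[\delta+(1-\delta)\ln(1-\delta)\big]+o(n).$$

This gives the claim.

### C. Self-Decomposability of $GG(\alpha)$ for $\alpha\le1$

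We have $e^{-|t|^\alpha}=Ee^{-St^2}$, where $S$ is positive stable of index $\alpha/2$. Hence a $GG(\alpha)$ variable is a multiple of $\sqrt\zeta\,z$, where $1/\zeta$ has the stable density reweighted by the power $-\frac12$ of its argument.

Positive stable densities of index at most $\frac12$ are hyperbolically completely monotone [22]. This class is closed under reweighting by powers and under taking reciprocals, and its members are self-decomposable [23]. So $\zeta$ has the law of $c^2\zeta$ plus an independent nonnegative variable. The corresponding decomposition of $\sqrt\zeta\,z$ follows.

### D. Random Projections with Given Variances

Consider one band of size $n$, with $p/n\to\delta\in(0,1)$. Truncating the variances at a level $Q\ge\sigma^2$ can only decrease $\det(WVW^T)$, so assume first that $\sigma^2\le v_i\le Q$.

By the Cauchy–Binet formula, $E_W\det(WVW^T)=e_p(v)/\binom np$, where $e_p$ is the elementary symmetric polynomial. This is the subvolume expectation of [3].

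The gradient of $W\mapsto\ln\det(WVW^T)$ has Frobenius norm at most $2\sqrt p\,Q/\sigma^2$. On $SO(n)$, a function $g$ with gradient bounded by $\Lambda$ satisfies $\ln Ee^g\le Eg+C\Lambda^2/n$ [24]. Therefore

$$E_W\ln\det(WVW^T)\ge\ln e_p(v)-nH_2(p/n)-CQ^2/\sigma^4.$$

Choose $r$ with $\sum_i rv_i/(1+rv_i)=p$. A sum of independent Bernoulli variables whose mean is an integer has that integer as a mode [25]. Consequently

$$e_p(v)\ge\frac{r^{-p}}{n+1}\prod_i(1+rv_i).$$

This $r$ stays in a compact subset of $(0,\infty)$, and the histogram of the variances converges. It follows that

$$\liminf\frac1nE_W\,h(Wx\mid v)\ge\min_rG_\delta(r),$$

with $F$ computed from the truncated law.

Since $F(r)\ge\frac12\ln(1+r\sigma^2)$, the minimizers stay in a compact set as $Q\to\infty$. Dini's theorem then removes the truncation. The proof that $\min G_\delta\ge f(\delta)$ is as in Observation 4. A stationary point in (1) is again a maximum, because the objective equals $\frac12E\ln(1-k+kv/\theta)$, which is concave in $k=r\theta/(1+r\theta)$.

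For $\delta\in\{0,1\}$, Cauchy–Binet and Jensen's inequality give $E_W\ln\det(WVW^T)\ge\frac pn\sum_i\ln v_i$. The endpoint argument of Observation 4 then applies, with $\frac12E\ln(2\pi ev_1)$ in place of $h(x_1)$.
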